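\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{exem}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[Hazard estimation with unknown measurement error]{Root-$n$ estimation in a nonparametric proportional hazards model from one measurement of a bounded dose, with unknown ordinary smooth error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A failure time has hazard $\eta(t)f(Z)$, and the dose $Z\ge0$ is seen once, through $U=Z+\varepsilon$. The baseline $\eta$, the relative risk $f$, the density $g$ of $Z$ and the law of $\varepsilon$ are all unknown and nonparametric. There is no replicate, instrument or validation sample. We assume that censoring is independent, that $Z$ is bounded, that $g$ has bounded variation and jumps at zero, and that $f$ is smooth, with a strict minimum and a positive slope at zero. We construct a least squares estimator which is consistent for every centered error with finite variance. When the error is ordinary smooth and $f$ has enough derivatives, it estimates the cumulative baseline hazard and the smooth linear functionals of $g$ and $fg$ at the rate $\sqrt n$, unless $\sqrt f$ is affine on the first interval where $g$ is positive. The same rate follows for the error variance, given a fourth moment, and for the parameter of a smooth identifiable relative risk model. At interior points of the model the estimator is asymptotically Gaussian. The exception cannot be removed. For smooth $g$ and errors of Laplace type, when $f(z)=(a+bz)^2$, neither the baseline nor the error variance can be estimated at the rate $\sqrt n$ locally uniformly.
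\end{abstract}

\maketitle

\noindent\textit{Key words:} measurement error, unknown error distribution, excess relative risk, proportional hazards, Volterra equation.

\noindent\textit{MSC 2020:} Primary 62N02, 62G05; Secondary 62G20.

\section{Introduction}

Let $T$ be a failure time whose hazard, given a dose $Z\ge 0$, is
\begin{equation}\label{model}
R(t\mid Z)=\eta(t)f(Z).
\end{equation}
The Cox model has $f(z)\propto e^{\beta z}$, and the excess relative risk model has $f(z)\propto1+\beta z$. Each of $n$ independent individuals is followed until a censoring time $C$. We record $X=\min(T,C)$, $D=\ind_{T\le C}$ and a single evaluation of the dose,
\begin{equation}\label{error}
U=Z+\varepsilon .
\end{equation}
A correction for the error usually starts from outside information on the law of $\varepsilon$, and from a parametric form for $f$. We ask whether the parametric rate can be kept when both are given up, and $\eta$ and the density $g$ of $Z$ are left unspecified as well.

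\subsection{Previous known results and ideas}

The hazard given $U$ is in general not proportional (Prentice \cite{Pr}). In the Cox model, consistent corrections exist when the error law is known \cite{Na,KG,Au,CK}, when there is a validation set \cite{HL}, and when there are replicates \cite{HW}.

Martin-Magniette and Taupin \cite{MT}, whose paper is our starting point, go beyond the exponential relative risk. They take $f=f_\beta$ and $\eta=\eta_\gamma$ in parametric families, assume the error density known, and deconvolve a least squares criterion. They reach the rate $\sqrt n$ when weighted versions of $f_\beta$, $f_\beta^2$ and their derivatives are smoother than the error density. They need no smoothness of $g$. They note that their criterion does not separate the relative risk from the baseline.

A second line of work does without outside information. Reiers{\o}l \cite{Re} showed that a linear relation is identified outside a Gaussian case. Schennach and Hu \cite{SH} proved nonparametric identification of a regression with additive independent outcome error, outside an explicit family, and proposed a sieve likelihood estimator. Gassiat, Le Corff and Leh\'ericy \cite{GLL} identify a light-tailed signal with two dependent components under arbitrary independent noises, and obtain logarithmic minimax rates; see also \cite{CGL}. Other authors use symmetry of the error \cite{DH}, or a Gaussian error together with a boundary of the support \cite{KSV,BVL}. I know of no result giving the rate $\sqrt n$ in \eqref{model}--\eqref{error} when both $f$ and the error law are nonparametric.

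Three ideas below are borrowed. The error law is eliminated by cross-multiplication, as in multichannel blind deconvolution \cite{XLTK} and in \cite{GLL}. Analytic continuation of the resulting identity is also used in \cite{GLL}. The description of a small error by a second derivative, which underlies our lower bound, is that of Chesher \cite{Ch}.

\subsection{Our results}

We first show that all four unknowns are identified, whatever the error law, when zero belongs to the support of $Z$ and is the dose of strictly lowest risk (Theorem \ref{thid}).

The main result is Theorem \ref{thmain}. Suppose that $Z$ is bounded, that $g$ has bounded variation and jumps at zero, and that $f$ is smooth with $f'(0)>0$. Suppose that the error is centered, has finite variance, and has a characteristic function which decays at most polynomially. Then one estimator, which involves no bandwidth, attains the rate $\sqrt n$ for the cumulative baseline hazard and for all smooth linear functionals of $g$ and $fg$. The only further condition is that $\sqrt f$ is not affine on some initial interval where $g>0$. At interior points the estimator is asymptotically Gaussian (Theorem \ref{thclt}). For such doses and errors, the parameter of a smooth relative risk model is therefore estimated at the rate $\sqrt n$, as in \cite{MT}, but without knowledge of the error density or of the form of the baseline (Corollary \ref{cor}).

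The condition on $\sqrt f$ is sharp. For smooth $g$ with connected support and errors of Laplace type, the baseline is estimable at the rate $\sqrt n$, locally uniformly, \emph{if and only if} $f$ is not of the form $(a+bz)^2$ on the support (Theorem \ref{thlow}).

The proof rests on one observation. Two models with almost the same data differ by convolution with a measure $k$ on $[0,\infty)$. Proportionality of the hazards turns this into regular Volterra equations for $x^2k(dx)$ and $x^3k(dx)$. These two equations are incompatible with a change of baseline, except when $f'^2$ is proportional to $f$.

For Gaussian errors we prove identification and consistency, but no rate. We do not claim efficiency, or that our smoothness requirement on $f$ is minimal.

Section 2 states the assumptions. Section 3 studies the estimator and Section 4 the exceptional relative risks. Examples and comments follow in Sections 5 and 6. Proofs are in Section 7 and the Appendix.

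\section{Model, assumptions and notations}

\textbf{Notations.} We write $v^*(s)=\int e^{isz}v(dz)$, $\star$ for convolution, $P_\varepsilon$ for the law of $\varepsilon$ and $\varphi=P_\varepsilon^*$. Integrable functions are identified with measures. Put $H(t)=\int_0^t\eta$, $S(t)=\Pb(T>t)$, $Y_i(t)=\ind_{X_i\ge t}$ and $N_i(t)=\ind_{X_i\le t,D_i=1}$. Follow-up ends at $\tau$. On $[0,\tau]$ we use the measure $\mu=\delta_0+\delta_\tau+dt$, with $\mathbb L_2$ norm $\|\cdot\|_\mu$.

For $0<b\le2$, let $\Cc^j_b$ be the space of $C^j$ functions on $[0,\infty)$ which vanish on $[b,\infty)$. For a finite signed measure $v$ on $[0,b)$, put
$$|v|_{j,b}=\sup\Big\{\Big|\int\psi\,dv\Big|:\ \psi\in\Cc^j_b,\ \|\psi\|_{C^j}\le1\Big\}.$$
If $v$ is carried by $[0,1]$, then $|v|_{j,2}$ is equivalent to the supremum over the unit ball of $C^j[0,1]$.

\medskip
\textbf{Model assumptions.}
\begin{itemize}
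\item[$(\mathbf A_1)$] $\varepsilon$ is independent of $Z$, and $\Pb(T>t\mid Z,\varepsilon)=e^{-H(t)f(Z)}$ for $t\le\tau$. The function $H$ is continuous and nondecreasing, with $H(0)=0$ and $H(\tau)=1$.
\item[$(\mathbf A_2)$] $C$ is independent of $(T,Z,\varepsilon)$, $C\le\tau$ and $\Pb(C=\tau)>0$.
\end{itemize}
The equality $H(\tau)=1$ only fixes the scale that $\eta$ and $f$ share.

\medskip
\textbf{Smoothness assumptions.} Fix an integer $m\ge0$ and a constant $B>1$, and put $\sigma=m+4$. The unit of dose is chosen so that $Z\le1$. Let $\Theta=\Theta_B$ be the set of $\theta=(g,f,H)$ satisfying $H(\tau)=1$ and the following conditions.
\begin{itemize}
\item[$(\mathbf A_3)$] $g$ is a right-continuous density which vanishes outside $[0,1]$ and has total variation at most $B$. It is $B$-Lipschitz on $[0,1/B)$, and $g(0)\ge1/B$.
\item[$(\mathbf A_4)$] $\|f\|_{C^\sigma[0,2]}\le B$ and $f^{(\sigma)}$ is $B$-Lipschitz. Moreover $f(0)\ge1/B$ and $f(z)\ge f(0)+z/B$ on $[0,2]$.
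\item[$(\mathbf A_5)$] $H(t)=\int_0^t\eta$ with $1/B\le\eta\le B$.
\end{itemize}
The values of $f$ outside the support of $g$ do not affect the data; defining $f$ on $[0,2]$ is a convenience. The function $f$ need not be monotone. Away from the origin, $g$ may jump or vanish, and its support is unknown. By the theorems of Helly and Arzel\`a--Ascoli, $\Theta$ is compact in $\mathbb L_1\times C^\sigma[0,2]\times C[0,\tau]$.

\medskip
\textbf{Assumptions on the error and the censoring.}
\begin{itemize}
\item[$(\mathbf A_6)$] $\E\varepsilon=0$, $\E\varepsilon^2\le B$ and $\Pb(C=\tau)\ge1/B$.
\item[$(\mathbf A_7)$] The set $\{s:|\varphi(s)|\ge B^{-1}(1+|s|)^{-m}\}$ meets every interval of length $B$ in a set of measure at least $1/B$.
\end{itemize}
Assumption $(\mathbf A_7)$ is a weak form of ordinary smoothness. It allows $\varphi$ to have zeros, and it requires neither symmetry nor a density.

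\section{Construction and study of the estimator $\widehat\theta$}

\subsection{Construction}

Put $q_t(z)=g(z)e^{-H(t)f(z)}$, so that $q_0=g$, and $P_t(du)=\Pb(U\in du,\,T>t)$. By $(\mathbf A_1)$, $P_t=q_t\star P_\varepsilon$. Hence, whatever the error law,
\begin{equation}\label{cross}
P_t\star g=P_0\star q_t,\qquad 0\le t\le\tau .
\end{equation}
Let $\bar Y=n^{-1}\sum_iY_i$, let $\widehat A(t)=\int_0^t(n\bar Y)^{-1}\sum_idN_i$ be the Nelson--Aalen estimator, and put $\widehat S=e^{-\widehat A}$. With $0/0=0$, we estimate $P_t$ by
$$\widehat P_t=\frac1n\sum_{i=1}^n W_i(t)\,\delta_{U_i},\qquad W_i(t)=\frac{\widehat S(t)Y_i(t)}{\bar Y(t)} .$$
The least squares criterion attached to \eqref{cross} and to $\E U=\E Z$ is
\begin{multline*}
M_n(\theta)=\iint\Big\{\frac1n\sum_{i=1}^n g(u-U_i)\big[W_i(t)-e^{-H(t)f(u-U_i)}\big]\Big\}^2du\,\mu(dt)\\
+\Big(\int zg(z)\,dz-\bar U\Big)^2 .
\end{multline*}
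It is continuous on $\Theta$. We let $\widehat\theta=(\widehat g,\widehat f,\widehat H)$ be a measurable minimizer of $M_n$ over $\Theta$.

\subsection{Asymptotic properties of $\widehat\theta$}

Identification needs none of $(\mathbf A_3)$--$(\mathbf A_7)$.

\begin{theo}\label{thid}
Consider the models satisfying $(\mathbf A_1)$ and $(\mathbf A_2)$ in which $Z\ge0$, the support of $Z$ contains $0$, and $f$ is continuous and positive, with $\inf_{z\ge\delta}f(z)>f(0)$ for all $\delta>0$. Within this class, the law of $(X,D,U)$ determines $H$, the law of $Z$, the function $f$ on the support of $Z$, and the law of $\varepsilon$.
\end{theo}

The rate depends on the following condition on $\theta$.
\begin{itemize}
\item[$(\mathbf C_1)$] For some $b_1\in(0,1]$, $g>0$ almost everywhere on $[0,b_1]$, and $\sqrt f$ is not affine on $[0,b_1]$.
\end{itemize}
We measure the error of estimation by
$$\D(\tilde\theta,\theta)=\|\tilde H-H\|_\mu+|\tilde g-g|_{\sigma,2}+|\tilde g\tilde f-gf|_{\sigma,2}+\int(\tilde f-f)^2(g+\tilde g).$$

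\begin{theo}\label{thmain}
Let $(\mathbf A_1)$--$(\mathbf A_6)$ hold.

\textbf{1)} In probability, $\widehat g\to g$ in $\mathbb L_1$, $\widehat H\to H$ uniformly, and $\widehat f\to f$ uniformly on the support of $g$.

\textbf{2)} Let $\theta^0\in\Theta$ satisfy $(\mathbf C_1)$. There are a neighbourhood $\mathcal V$ of $\theta^0$ in $\Theta$ and a constant $C_0$ such that
$$\E\big[\D(\widehat\theta,\theta)^2\big]\le C_0/n$$
for all $n$, all true values $\theta\in\mathcal V$, and all error and censoring laws satisfying $(\mathbf A_6)$ and $(\mathbf A_7)$.
\end{theo}

The last term of $\D$ gives the rate $n^{-1/4}$ for $f$ itself in $\mathbb L_2(g)$. We do not claim that this rate is optimal.

For the limit law we ask that the true value be interior, in the following sense.
\begin{itemize}
\item[$(\mathbf C_2)$] $\theta\in\Theta_{B'}$ for some $B'<B$, and $g$ is bounded away from zero on every compact subset of $[0,1)$.
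\end{itemize}

\begin{theo}\label{thclt}
Let $(\mathbf A_1)$--$(\mathbf A_7)$, $(\mathbf C_1)$ and $(\mathbf C_2)$ hold, and let $\psi$ be a vector of functions in $C^\sigma[0,1]$. Then
$$\sqrt n\Big(\widehat H-H,\ \int\psi\,(\widehat g-g),\ \int\psi\,(\widehat g\widehat f-gf)\Big)$$
converges in law to a centered Gaussian element, the first component being taken in $\mathbb L_2(\mu)$.
\end{theo}

\subsection{Consequence: the baseline, the error law and parametric relative risks}

\begin{cor}\label{cor}
Let $(\mathbf A_1)$--$(\mathbf A_7)$ and $(\mathbf C_1)$ hold.

\textbf{1)} Define $\check H(t)$ by $\int\widehat g\,e^{-\check H(t)\widehat f}=\widehat S(t)$. Then $\sup_{t\le\tau}|\check H(t)-H(t)|=O_P(n^{-1/2})$.

\textbf{2)} If $g^*(s)\ne0$, then $\widehat P_0^*(s)/\widehat g^*(s)=\varphi(s)+O_P(n^{-1/2})$. If $\E\varepsilon^4<\infty$, the empirical variance of the $U_i$ minus the variance of $\widehat g$ equals $\Var\varepsilon+O_P(n^{-1/2})$.

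\textbf{3)} Let $F_\vartheta(z)=c\,f_\beta(z)$ be $C^\infty$ in $(\vartheta,z)$, where $\vartheta=(c,\beta)$ ranges over a compact set, and let $\dot F_\vartheta$ be its gradient in $\vartheta$. Suppose that $f=F_{\vartheta^0}$ with $\vartheta^0$ interior, that $\int(F_\vartheta-f)^2g>0$ for $\vartheta\neq\vartheta^0$, and that $J=\int\dot F_{\vartheta^0}\dot F_{\vartheta^0}^\top g$ is invertible. Then any measurable minimizer $\widehat\vartheta$ of $\int(\widehat f-F_\vartheta)^2\widehat g$ is $\sqrt n$-consistent. Under $(\mathbf C_2)$ it is asymptotically Gaussian.
\end{cor}

\section{The exceptional relative risks}

\begin{theo}\label{thlow}
Let $\theta^0\in\Theta_{B'}$ with $B'<B$. Suppose that $g^0$ is $C^2$ on $[0,\infty)$, positive on $[0,L)$ and zero on $[L,\infty)$. Suppose that some error law satisfying $(\mathbf A_6)$ and $(\mathbf A_7)$ with the constant $B'$ has a positive density $f_\varepsilon$ with Lipschitz logarithm. Fix a censoring law satisfying $(\mathbf A_2)$ and $(\mathbf A_6)$.

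If $\sqrt{f^0}$ is affine on $[0,L]$, then for every neighbourhood $\mathcal V$ of $\theta^0$, every $M>0$ and every sequence of estimators $H_n$,
$$\liminf_{n\to\infty}\ \sup\ \Pb\big(\sqrt n\,\|H_n-H\|_\mu\ge M\big)\ge\frac14 .$$
The supremum is over $\theta\in\mathcal V$ and over the error laws satisfying $(\mathbf A_6)$ and $(\mathbf A_7)$. It may be restricted to error densities between $f_\varepsilon/2$ and $2f_\varepsilon$. The same bound holds for the estimation of $\Var\varepsilon$.
\end{theo}

If $\sqrt{f^0}$ is not affine on $[0,L]$, then $(\mathbf C_1)$ holds with $b_1=L$ and Theorem \ref{thmain} applies. In the setting of Theorem \ref{thlow}, condition $(\mathbf C_1)$ is thus necessary and sufficient for locally uniform $\sqrt n$-estimation of $H$. The exceptional models remain identified, by Theorem \ref{thid}.

\section{Examples}

For suitable $B$, assumption $(\mathbf A_3)$ covers the uniform, the truncated exponential and the decreasing triangular densities. Assumption $(\mathbf A_7)$ covers Laplace errors ($m=2$), centered gamma errors, uniform errors ($m=1$) and the absence of error. In the examples, $(\mathbf A_1)$--$(\mathbf A_7)$ are in force and $f$ is given up to a positive factor.

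\begin{exem}[\textbf{Excess relative risk and Cox models}]
Let $f_\beta(z)=1+\beta z$ or $f_\beta(z)=e^{\beta z}$, with $\beta>0$. Then $(\mathbf C_1)$ holds, and Corollary \ref{cor} gives $\sqrt n$-consistent estimators of $\beta$ and of the baseline. The estimator of the baseline does not use the parametric form.
\end{exem}

\begin{exem}[\textbf{Relative risk with a downturn}]
The function $1+\beta_1ze^{-\beta_2z}$, with $\beta_1>0$, need not be monotone. It satisfies $(\mathbf C_1)$, and $(\beta_1,\beta_2)$ is estimated at the rate $\sqrt n$.
\end{exem}

\begin{exem}[\textbf{Linear-quadratic relative risk}]
Let $f_\beta(z)=1+\beta_1z+\beta_2z^2$ with $\beta_1>0$ and $\beta_2\ge0$. Condition $(\mathbf C_1)$ holds exactly when $\beta_1^2\ne4\beta_2$. On the parabola $\beta_1^2=4\beta_2$, and for $g$ and $\varepsilon$ as in Theorem \ref{thlow}, the rate $\sqrt n$ is lost in the nonparametric model.
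\end{exem}

\begin{exem}[\textbf{Unspecified relative risk}]
Since $g>0$ near zero, $(\mathbf C_1)$ holds as soon as $2f(0)f''(0)\ne f'(0)^2$. This includes every concave $f$ satisfying $(\mathbf A_4)$.
\end{exem}

\section{Comment on the role of proportional hazards}

Equation \eqref{cross} alone cannot identify the model, because it is also satisfied by $k\star q_t$ for any measure $k$ on $[0,\infty)$. What excludes such factors is that $\log q_t(z)$ is affine in $H(t)$.

The following heuristic explains the exception. Moving a small amount of variance from $\varepsilon$ into $Z$ adds to $ge^{-hf}$ a multiple of
$$\partial_z^2\big(ge^{-hf}\big)=\big\{g''-h(2g'f'+gf'')+h^2gf'^2\big\}e^{-hf},\qquad h=H(t).$$
A change of $g$ absorbs the first term, and a change of $f$ absorbs the second. A change of baseline contributes a function of $h$ times $gfe^{-hf}$. It can absorb the third term exactly when $f'^2$ is proportional to $f$. The content of Theorem \ref{thmain} is that no other perturbation of the error law, however irregular, can be hidden in this way.

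\section{Proofs}

From here on, $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Proof of Theorem \ref{thid}}

Put $\mathcal L(s,h)=\E e^{isZ-hf(Z)}$ for $\operatorname{Im}s\ge0$ and $h\ge0$. By $(\mathbf A_2)$, the law of the data determines $S$ on $[0,\tau]$. It also determines the law of $U$ given $T\ge t$, which is its law given $X\ge t$. Hence it determines $P_t^*(s)=\varphi(s)\mathcal L(s,H(t))$.

Let a second model, marked by tildes, give the same law. As $\varphi\tilde\varphi\neq0$ near the origin,
\begin{equation}\label{ident}
\mathcal L(s,H(t))\,\tilde{\mathcal L}(s,0)=\tilde{\mathcal L}(s,\tilde H(t))\,\mathcal L(s,0)
\end{equation}
for all $t\le\tau$ and all small real $s$. Both sides are analytic for $\operatorname{Im}s>0$ and continuous up to the real axis. By the reflection principle, \eqref{ident} holds on the closed half-plane. For the same reason, the real zeros of $\mathcal L(\cdot,0)$ have empty interior.

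Since $0$ is in the support of $Z$, we have $\mathcal L(iy,h)/\mathcal L(iy,0)\to e^{-hf(0)}$ as $y\to+\infty$. Thus $H(t)f(0)=\tilde H(t)\tilde f(0)$. Taking $t=\tau$ gives $f(0)=\tilde f(0)$, and then $H=\tilde H$.

Now \eqref{ident} holds with $H(t)$ and $\tilde H(t)$ replaced by any $h\in[0,1]$, hence by any $h\ge0$, by analyticity in $h$. At $s=0$ it gives $\mathcal L(0,h)=\tilde{\mathcal L}(0,h)$. As $h\to\infty$, the law of $Z$ tilted by $e^{-hf}$ converges to $\delta_0$, so $\mathcal L(s,h)/\mathcal L(0,h)\to1$ for real $s$. The same holds in the second model. Dividing \eqref{ident} by $\mathcal L(0,h)$ and letting $h\to\infty$, we get $\mathcal L(s,0)=\tilde{\mathcal L}(s,0)$. So $Z$ has the same law in both models.

Next, $\mathcal L(s,1)=\tilde{\mathcal L}(s,1)$ on a dense set of real $s$, hence everywhere. This gives $f=\tilde f$ on the support. Finally $\varphi=\tilde\varphi$ on a dense set, hence everywhere. \hfill$\Box$

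\medskip
The conclusions on $H$, $f$ and the law of $Z$ used only \eqref{ident}. We shall apply them in this form.

\subsection{Proof of Theorem \ref{thmain}}

Let $\theta$ be the true value and $\tilde\theta\in\Theta$ a candidate. Put
$$E_t=\tilde q_t\star g-q_t\star\tilde g ,$$
a bounded function supported in $[0,2]$. In the Hilbert space $\mathbb K=\mathbb L_2(du\otimes\mu)\times\R$, define
\begin{align*}
R_n(\tilde\theta)&=\Big(\widehat P_t\star\tilde g-\widehat P_0\star\tilde q_t,\ \int z\tilde g-\bar U\Big),\\
R(\tilde\theta)&=\Big(-P_\varepsilon\star E_t,\ \int z(\tilde g-g)\Big).
\end{align*}
Then $M_n=\|R_n\|^2$ and $R(\theta)=0$. The first component of $R(\tilde\theta)$ is $P_t\star\tilde g-P_0\star\tilde q_t$.

Bounded variation gives $|\tilde q_t^*(s)|\le C/(1+|s|)$ uniformly on $\Theta$. By Parseval's formula and Lemma \ref{lemw}, the variable $\Xi_n=\sup_\Theta\|R_n-R\|$ satisfies $\E\Xi_n^2\le C/n$. Since $\|R_n(\widehat\theta)\|\le\|R_n(\theta)\|\le\Xi_n$, we obtain
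\begin{equation}\label{basic}
\E\|R(\widehat\theta)\|^2\le4\,\E\Xi_n^2\le C/n .
\end{equation}

\subsubsection{\textbf{Consistency}}
The map $\|R\|$ is continuous on the compact set $\Theta$. If $R(\tilde\theta)=0$, then $E_t^*$ vanishes near the origin for $\mu$-almost every $t$, and for every $t$ by continuity. This is \eqref{ident}. Hence $\tilde g=g$, $\tilde H=H$, and $\tilde f=f$ on the support of $g$. Part 1) follows from \eqref{basic}.

\subsubsection{\textbf{Rate of convergence}}
Define a discrepancy which does not involve the error law:
$$\varrho(\tilde\theta,\theta)=\Big(\iint\frac{|E_t^*(s)|^2}{(1+s^2)^{m}}\,ds\,\mu(dt)\Big)^{1/2}+\Big|\int z(\tilde g-g)\Big| .$$
The function $\varpi=e^{-z}\ind_{[0,1]}$ has $|\varpi^*(s)|$ of exact order $(1+|s|)^{-1}$. The product $(\varpi^*)^mE_t^*$ is the Fourier transform of a function supported in $[0,m+2]$. Apply Lemma \ref{lemls} to it, with the set in $(\mathbf A_7)$. This gives
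\begin{equation}\label{rhoR}
\varrho(\tilde\theta,\theta)\le C\|R(\tilde\theta)\|,
\end{equation}
where $C$ depends only on $m$ and $B$. Part 2) now follows from \eqref{basic}, \eqref{rhoR} and the next deterministic statement.

\begin{prop}\label{stab}
If $\theta^0\in\Theta$ satisfies $(\mathbf C_1)$, there are a neighbourhood $\mathcal V$ of $\theta^0$ and a constant $C$ such that $\D(\tilde\theta,\theta)\le C\varrho(\tilde\theta,\theta)$ for all $\theta\in\mathcal V$ and all $\tilde\theta\in\Theta$.
\end{prop}

\textbf{Proof.} Otherwise there are $\theta_i\to\theta^0$ and $\tilde\theta_i\in\Theta$ with $\D(\tilde\theta_i,\theta_i)>i\,\varrho(\tilde\theta_i,\theta_i)$. As $\D$ is bounded, $\varrho\to0$. Along a subsequence $\tilde\theta_i$ converges, and its limit satisfies \eqref{ident} together with $\theta^0$. We drop the index $i$. Constants do not depend on it, and $o(1)$ refers to $i\to\infty$. We shall prove that $\D\le C\varrho$ for large $i$, which is a contradiction.

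We use $h=H(t)\in[0,1]$ as the time variable. Write
$$w=\tilde f-f,\qquad\zeta(h)=\tilde H(H^{-1}(h))-h,$$
$$q_h=ge^{-hf},\qquad\tilde q_h=\tilde g\,e^{-(h+\zeta(h))\tilde f}.$$
Note that $\zeta(0)=\zeta(1)=0$. By $(\mathbf A_5)$, the image of $\mu$ under $H$ is comparable to $\bar\mu=\delta_0+\delta_1+dh$. For functions of $h$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb L_2(\bar\mu)$. By the proof of Theorem \ref{thid},
\begin{equation}\label{small}
\|\tilde g-g\|_1+\|\zeta\|_\infty+\|w\|_{C^\sigma[0,b_1]}=o(1).
\end{equation}
Choose $b_0<b_1$ such that $\sqrt{f^0}$ is not affine on $[0,b_0]$. Fix smooth functions $\chi_0,\chi_1$ with values in $[0,1]$ such that $\chi_0=1$ on $[0,b_0/2]$, $\chi_0=0$ on $[b_0,\infty)$, $\chi_1=1$ on $[0,b_0]$ and $\chi_1=0$ on $[b_1,\infty)$. Put $Q=\int_0^{b_0}\tilde gw^2$.

For a kernel $K$ on $\{0\le x\le z\le2\}$ and a measure $v$, write
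$$T_Kv(z)=\int_{[0,z]}K(z,x)\,g(z-x)\,v(dx).$$

\medskip
\textbf{Step 1: a common convolution factor.} By Lemma \ref{volt} b) with $K=1$, there is a finite signed measure $k$ on $[0,2)$ such that $k\star g=\tilde g$ on $[0,2)$. Define $r_h$ on $[0,2)$ by
\begin{equation}\label{factor}
\tilde q_h=k\star q_h+r_h .
\end{equation}
Then $g\star r_h=E_h$ on $[0,2)$, and Lemma \ref{volt} a) gives $|r_h|_{m+1,2}\le C|E_h|_{m,2}$. Every $\psi\in\Cc^m_2$ has a compactly supported extension to $\R$ whose Sobolev norm of order $m$ is at most $C\|\psi\|_{C^m}$. By Parseval's formula,
\begin{equation}\label{rsmall}
\Big(\int|r_h|_{m+1,2}^2\,\bar\mu(dh)\Big)^{1/2}\le C\varrho .
\end{equation}

\medskip
\textbf{Step 2: the equations on $[0,b_0]$.} We have $e^{hf}\tilde q_h=\tilde g\exp\{-hw-\zeta(h)\tilde f\}$. Taylor's formula gives
\begin{equation}\label{taylor}
e^{hf}\tilde q_h=\tilde g-h\,\tilde gw-\zeta(h)\,gf+\mathrm{rem}_h,
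\end{equation}
where, for any two points of $\Theta$ and any $b\le1$,
\begin{equation}\label{rem}
\int_0^b|\mathrm{rem}_h|\le C\int_0^b\tilde gw^2+C|\zeta(h)|\Big(\|\zeta\|_\infty+\int_0^b|\tilde g\tilde f-gf|\Big).
\end{equation}
Put $\Phi(z,x)=\int_0^1f'(z-ux)\,du$, so that $f(z)-f(z-x)=x\Phi(z,x)$. This kernel is bounded in $C^{m+3}$, and $\Phi(z,z)\ge1/B$ by $(\mathbf A_4)$. Moreover
\begin{equation}\label{tilt}
e^{hf(z)}(k\star q_h)(z)=\int_{[0,z]} e^{hx\Phi(z,x)}g(z-x)\,k(dx).
\end{equation}

Let $\omega\in\mathbb L_2(\bar\mu)$ be orthogonal to the functions $1$ and $h$. Then
$$\int\omega(h)e^{hy}\,\bar\mu(dh)=y^2\gamma_\omega(y),$$
where $\gamma_\omega$ is entire, and each of its derivatives is $O(\|\omega\|)$ on bounded sets. Multiply \eqref{factor} by $\omega(h)e^{hf}$ and integrate in $h$. The first two terms of \eqref{taylor} disappear. With $K_\omega=\Phi^2\gamma_\omega(x\Phi)$, relations \eqref{small} and \eqref{rsmall}--\eqref{tilt} give
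\begin{equation}\label{near}
\big|T_{K_\omega}(x^2k)+\langle\omega,\zeta\rangle\,gf\big|_{m+1,b_0}\le C\|\omega\|\Delta,
\end{equation}
where $\Delta=\varrho+Q+o(1)\|\zeta\|$ does not depend on $\omega$.

We use two particular functions. For $j=2,3$, let $\omega_j=(-d/dh)^j[h^j(1-h)^j]$ on $(0,1)$, and $\omega_j(0)=\omega_j(1)=0$. Integration by parts gives
$$\int\omega_j(h)e^{hy}\,\bar\mu(dh)=y^j\gamma_j(y),\qquad\gamma_j(y)=\int_0^1h^j(1-h)^je^{hy}\,dh>0 .$$
Put $K_j=\Phi^j\gamma_j(x\Phi)$ and $\lambda_j=\langle\omega_j,\zeta\rangle$. Then \eqref{near} reads
\begin{equation}\label{nearj}
\big|T_{K_j}(x^jk)+\lambda_j\,gf\big|_{m+1,b_0}\le C\Delta,\qquad j=2,3 .
\end{equation}
The kernels $K_j$ are bounded in $C^{m+3}$, and $K_j(z,z)\ge c$. So Lemma \ref{volt} applies to them.

\medskip
\textbf{Step 3: the baseline.} Let $T^0_j$ be the operator $T_{K_j}$ built from $\theta^0$. By Lemma \ref{volt} b), there are fixed finite measures $v_2,v_3$ on $[0,b_0)$ such that $T_j^0v_j=g^0f^0$ and $v_j(\{0\})>0$. As $\theta\to\theta^0$, the difference $T_{K_j}v_j-gf$ tends to zero in $\mathbb L_1[0,b_0]$. Since $|\lambda_j|\le C\|\zeta\|$, we may replace $gf$ by $T_{K_j}v_j$ in \eqref{nearj}, after enlarging the $o(1)$ in $\Delta$. Lemma \ref{volt} a) then yields
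\begin{equation}\label{inv}
|x^jk+\lambda_jv_j|_{m+2,b_0}\le C\Delta,\qquad j=2,3 .
\end{equation}
Multiply the measure for $j=2$ by $x$ and subtract the one for $j=3$. The unknown measure $k$ cancels:
\begin{equation}\label{key}
|\lambda_2\,xv_2-\lambda_3v_3|_{m+2,b_0}\le C\Delta .
\end{equation}

We claim that $xv_2\ne0$. Otherwise $v_2=c\,\delta_0$, and $T_2^0v_2=g^0f^0$ becomes
$$c\,\gamma_2(0)\,\big((f^0)'\big)^2g^0=f^0g^0\quad\text{a.e. on }[0,b_0).$$
As $g^0>0$ almost everywhere there, $\sqrt{f^0}$ would be affine on $[0,b_0]$. This contradicts the choice of $b_0$.

The measure $xv_2$ is thus nonzero and has no atom at $0$, while $v_3$ has one. These two fixed measures are therefore linearly independent, and \eqref{key} gives $|\lambda_2|+|\lambda_3|\le C\Delta$. By \eqref{inv},
\begin{equation}\label{k0}
|x^2k|_{m+2,b_0}\le C\Delta .
\end{equation}

Now test \eqref{near} against $\chi_0$. We have $\int\chi_0gf\ge c$. Also $\int\chi_0\,T_{K_\omega}(x^2k)$ is the integral, with respect to $x^2k$, of the function
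$$x\longmapsto\int K_\omega(x+y,x)\chi_0(x+y)g(y)\,dy .$$
This function belongs to $\Cc^{m+2}_{b_0}$ and has norm at most $C\|\omega\|$. Hence $|\langle\omega,\zeta\rangle|\le C\|\omega\|\Delta$ for every $\omega$ orthogonal to $1$ and $h$.

So $\zeta$ is within $C\Delta$ of an affine function in $\mathbb L_2(\bar\mu)$. Since $\zeta$ vanishes at the two atoms of $\bar\mu$, this affine function is itself $O(\Delta)$. Thus $\|\zeta\|\le C\Delta$. Absorbing the term $o(1)\|\zeta\|$, we obtain
\begin{equation}\label{zeta}
\|\zeta\|+|\lambda_2|+\Delta\le C(\varrho+Q).
\end{equation}

\medskip
\textbf{Step 4: beyond $b_0$.} Here $g$ may vanish and $w$ need not be small, so we use an exact identity instead of an expansion. Define $\alpha_0(z),\dots,\alpha_3(z)$ by
$$\Pi_z(y)=\sum_{j=0}^3\alpha_j(z)y^j=\big(y-e^{-f(z)/4}\big)^2\big(y-e^{-\tilde f(z)/4}\big).$$
Put $\omega_z(h)=\alpha_{\lfloor4h\rfloor}(z)$ for $0\le h<1$, and $\gamma_0(v)=\int_0^{1/4}e^{-hv}dh$. Then
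$$\int_0^1\omega_z(h)e^{-hv}\,dh=\gamma_0(v)\,\Pi_z(e^{-v/4}).$$
Multiply \eqref{factor} by $\omega_z(h)$ and integrate with respect to $dh$. We treat the three terms in turn.

Since $\Pi_z(e^{-\tilde f(z)/4})=0$, the left side has $\mathbb L_1$ norm at most $C\|\zeta\|$. The $\alpha_j$ are bounded in $C^\sigma$, so the term in $r_h$ is $O(\varrho)$ for the norm $|\cdot|_{m+1,2}$. The remaining term equals $T_{K_*}(x^2k)$, where
$$K_*(z,x)=\gamma_0(f(z-x))\Big(\frac{e^{-f(z-x)/4}-e^{-f(z)/4}}{x}\Big)^2\big(e^{-f(z-x)/4}-e^{-\tilde f(z)/4}\big).$$
Therefore $|T_{K_*}(x^2k)|_{m+1,2}\le C(\varrho+\|\zeta\|)$.

The kernel $K_*$ is bounded in $C^{m+3}$. By $(\mathbf A_4)$ and \eqref{small}, $\tilde f(z)-f(0)\ge z/B-o(1)$. Hence $K_*(z,z)\ge c$ on $[b_0/2,2]$ for large $i$. The kernel
$$K(z,x)=\chi_0(z)K_2(z,x)+(1-\chi_0(z))K_*(z,x)$$
thus satisfies the assumptions of Lemma \ref{volt} on $[0,2]$. By \eqref{nearj} and \eqref{zeta}, $|T_K(x^2k)|_{m+1,2}\le C(\varrho+Q)$. We conclude that
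\begin{equation}\label{k2}
|x^2k|_{m+2,2}\le C(\varrho+Q).
\end{equation}

\medskip
\textbf{Step 5: conclusion.} Put $c_0=\int\chi_0\,dk$ and $c_1=\int x\chi_0\,dk$. Let $\psi\in\Cc_2^\sigma$ have norm at most one, and put $\Psi(x)=\int\psi(x+y)q_h(y)\,dy$. Then $\int\psi\,(k\star q_h)=\int\Psi\,dk$, and
$$\Psi(x)=\chi_0(x)\{\Psi(0)+x\Psi'(0)\}+x^2\Psi_2(x),$$
with $\Psi_2$ bounded in $\Cc_2^{m+2}$. By \eqref{factor} and \eqref{k2},
\begin{equation}\label{shift}
\Big|\int\psi\,\tilde q_h-c_0\int\psi\,q_h-c_1\int\psi'q_h\Big|\le C(\varrho+Q)+|r_h|_{m+1,2}.
\end{equation}
Take $h=0$, where $r_0=0$. A test function equal to $1$ on $[0,1]$ gives $|c_0-1|\le C(\varrho+Q)$. A test function equal to $z$ on $[0,1]$ then gives $|c_1|\le C(\varrho+Q)$, because $|\int z(\tilde g-g)|\le\varrho$. With \eqref{shift} and \eqref{rsmall}, we get
\begin{equation}\label{Lam}
\Lambda:=\Big(\int|\tilde q_h-q_h|^2_{\sigma,2}\,\bar\mu(dh)\Big)^{1/2}\le C(\varrho+Q).
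\end{equation}

It remains to absorb $Q$. Since $\zeta(1)=0$, we have the exact identity
\begin{equation}\label{exact}
\tilde g\,(1-e^{-w})=(\tilde q_0-q_0)-e^f(\tilde q_1-q_1).
\end{equation}
Test it against $\chi_1w$, and use $w(1-e^{-w})\ge cw^2$ and \eqref{small}. This gives
$$Q\le C\|\chi_1w\|_{C^\sigma}\,\Lambda=o(1)\Lambda .$$
Together with \eqref{Lam} and \eqref{zeta}, it shows that $\Lambda+\|\zeta\|\le C\varrho$ for large $i$.

This bounds the first two terms of $\D$. Testing \eqref{exact} against $w$ on $[0,1]$ gives $\int\tilde gw^2\le C\Lambda$. Testing $\tilde g-g$ against $w^2$ gives $\int gw^2\le C\Lambda$ as well. Since $|w-(1-e^{-w})|\le Cw^2$, identity \eqref{exact} also yields $|\tilde gw|_{\sigma,2}\le C\Lambda$. Finally $\tilde g\tilde f-gf=\tilde gw+(\tilde g-g)f$. Hence $\D\le C\varrho$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thclt}: asymptotic normality}

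We use the projection argument of Chernoff \cite{Che}. For a family $v=(v_t)$ of integrable functions on $[0,1]$, put
$$\mathcal Bv=\Big(P_t\star v_0-P_0\star v_t,\ \int zv_0\Big).$$
Then $R(\tilde\theta)=\mathcal B(\tilde q-q)$. The densities of the $P_t$ are bounded in $\mathbb L_2$, so
\begin{equation}\label{Bb}
\|\mathcal Bv\|^2\le C\int\|v_t\|_1^2\,\mu(dt).
\end{equation}

\textbf{Tangent directions.} Let $\mathbb T$ be the space of triples $a=(a_1,a_2,a_3)$ with $a_1,a_2\in\mathbb L_1[0,1]$, $\int a_1=0$, $a_3\in\mathbb L_2(\mu)$ and $a_3(0)=a_3(\tau)=0$. Put
$$v^a_t=\{a_1-H(t)a_2-a_3(t)gf\}e^{-H(t)f}.$$
Let $\Pi$ be the orthogonal projection on the closure $\mathbb S$ of $\{\mathcal Bv^a:a\in\mathbb T\}$ in $\mathbb K$.

Call $a$ admissible if $a_1$ is smooth with compact support in $[0,1)$, if $a_2=g\dot f$ with $\dot f$ smooth, and if $a_3$ is smooth. By $(\mathbf C_2)$, admissible triples are dense in $\mathbb T$. For such a triple, $\theta_\lambda=(g+\lambda a_1,f+\lambda\dot f,H+\lambda a_3)$ lies in $\Theta$ for small $\lambda$, and $R(\theta_\lambda)/\lambda\to\mathcal Bv^a$. Apply Proposition \ref{stab} and \eqref{rhoR} to $\theta_\lambda$, divide by $\lambda$ and let $\lambda\to0$. This gives
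\begin{equation}\label{lin}
\|a_3\|_\mu+|a_1|_{\sigma,2}+|a_2|_{\sigma,2}\le C\|\mathcal Bv^a\|.
\end{equation}
By density and \eqref{Bb}, \eqref{lin} holds on all of $\mathbb T$. So there is a bounded linear map $\mathcal J$ on $\mathbb S$ with
$$\mathcal J\mathcal Bv^a=\Big(a_3,\ \int\psi a_1,\ \int\psi(a_2+fa_1)\Big).$$

\textbf{Linearization of the estimator.} Put $w=\widehat f-f$ and $\widehat a=(\widehat g-g,\ \widehat gw,\ \widehat H-H)\in\mathbb T$. The vector in the theorem is $\sqrt n\,\mathcal J\mathcal Bv^{\widehat a}$. By $(\mathbf C_2)$, consistency and the compactness of $\Theta$, $\|w\|_{C^\sigma[0,1]}=o_P(1)$. Hence, by Theorem \ref{thmain},
$$\int\widehat gw^2\le C\|w\|_{C^\sigma[0,1]}\,|\widehat gw|_{\sigma,2}=o_P(n^{-1/2}).$$
Relations \eqref{taylor} and \eqref{rem} with $b=1$, together with \eqref{Bb}, give $R(\widehat\theta)=\mathcal Bv^{\widehat a}+o_P(n^{-1/2})$.

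\textbf{Linearization of the criterion.} Put $\xi_n=\sqrt nR_n(\theta)$. By Lemma \ref{lemw}, $\xi_n$ converges in law in $\mathbb K$ to a centered Gaussian element $\xi$. If $\sup_t\|\tilde q_t-q_t\|_1\le\delta$, then $|\tilde q_t^*-q_t^*|\le\min\{\delta,C/(1+|s|)\}$. By Parseval's formula and Lemma \ref{lemw},
$$\E\sup\|R_n(\tilde\theta)-R_n(\theta)-R(\tilde\theta)\|^2\le C\delta/n,$$
the supremum being over all such $\tilde\theta$. Therefore, with $z_n=\sqrt n\,\mathcal Bv^{\widehat a}\in\mathbb S$,
$$\sqrt nR_n(\widehat\theta)=z_n+\xi_n+o_P(1).$$

Compare $\widehat\theta$ with $\theta_{1/\sqrt n}$. For each fixed admissible $a$, we get
$$\|z_n+\xi_n\|\le\|\mathcal Bv^a+\xi_n\|+o_P(1).$$
The sequence $\Pi\xi_n$ is tight. So, with probability as close to one as we wish, $-\Pi\xi_n$ lies as close as we wish to one of finitely many points $\mathcal Bv^a$ with $a$ admissible. It follows that $\|z_n+\xi_n\|\le\|\xi_n-\Pi\xi_n\|+o_P(1)$. By Pythagoras' theorem, $z_n=-\Pi\xi_n+o_P(1)$. Thus $\mathcal Jz_n$ converges in law to $-\mathcal J\Pi\xi$. \hfill$\Box$

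\subsection{Proof of Corollary \ref{cor}}

Put $w=\widehat f-f$. By Theorem \ref{thmain}, the quantities $|\widehat g-g|_{\sigma,2}$, $|\widehat gw|_{\sigma,2}$ and $\int\widehat gw^2$ are $O_P(n^{-1/2})$.

\textbf{1)} Uniformly in $h\in[0,1]$,
$$\int\widehat ge^{-h\widehat f}-\int ge^{-hf}=\int(\widehat g-g-h\widehat gw)e^{-hf}+O\Big(\int\widehat gw^2\Big)=O_P(n^{-1/2}).$$
Take $h=H(t)$ and use $\sup_t|\widehat S-S|=O_P(n^{-1/2})$, from Lemma \ref{lemw}. The claim follows, because $h\mapsto\int\widehat ge^{-h\widehat f}$ is decreasing, with derivative at most $-c$ on $[0,2]$.

\textbf{2)} Use the test functions $e^{isz}$, $z$ and $z^2$, and the identities $P_0^*=\varphi g^*$ and $\Var U=\Var Z+\Var\varepsilon$.

\textbf{3)} The criterion converges in probability to $\int(f-F_\vartheta)^2g$, uniformly in $\vartheta$. So $\widehat\vartheta$ is consistent. With probability tending to one, the first order condition holds:
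$$\int\dot F_{\widehat\vartheta}\,\widehat gw=\int\dot F_{\widehat\vartheta}\,(F_{\widehat\vartheta}-F_{\vartheta^0})\,\widehat g=(J+o_P(1))(\widehat\vartheta-\vartheta^0).$$
The left side equals $\int\dot F_{\vartheta^0}\widehat gw+o_P(n^{-1/2})$, which is $O_P(n^{-1/2})$. Under $(\mathbf C_2)$ it is asymptotically Gaussian by Theorem \ref{thclt}, since $\widehat gw=(\widehat g\widehat f-gf)-f(\widehat g-g)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thlow}}

We drop the superscript $0$ and use the time variable $h=H(t)$. On $[0,L]$ we have $f'^2=\nu f$ for some $\nu>0$. Choose $\kappa\in C_c^\infty(0,1)$ with $\int\kappa=\int x\kappa=0$ and $\int x^2\kappa=2$. For small $\ell>0$, put $\kappa_\ell(x)=\ell^{-3}\kappa(x/\ell)$.

\textbf{An approximate tangent direction.} Expand the exponential in \eqref{tilt}, with $k=\kappa_\ell$. Since $\int x^3|\kappa_\ell|=O(\ell)$,
$$\kappa_\ell\star q_h=\{A_0+hA_1+h^2A_2+O(\ell)\}e^{-hf},$$
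where
$$A_j(z)=\frac1{j!}\int\kappa_\ell(x)g(z-x)\{f(z)-f(z-x)\}^jdx .$$
All these functions are supported in $[0,L+\ell]$. The bound $O(\ell)$ is uniform in $z$ and in $h\in[0,1]$, and it also holds for the derivative of the remainder in $h$.

As $\ell\to0$, the function $A_2$ is bounded and converges at each $z>0$ to $gf'^2=\nu gf$. So it converges in $\mathbb L_1$. The functions $A_0$ and $A_1$ are bounded on $[\ell,\infty)$ uniformly in $\ell$, because $g$ is $C^2$ and $\kappa_\ell$ has two vanishing moments. Their $\mathbb L_1$ norm on $[L,\infty)$ is therefore $O(\ell)$. Moreover $\int A_0=0$.

Since $g>0$ on $[0,L)$, we can choose a smooth $a_1$ with compact support in $[0,L)$ and $\int a_1=0$, and a smooth $\dot f$, such that
$$\|a_1-A_0\|_1+\|g\dot f+\nu gf+A_1\|_1=O(\ell).$$
Put
$$\theta_\lambda=\big(g+\lambda a_1,\ f+\lambda\dot f,\ H+\lambda\nu(H-H^2)\big),$$
and let $q^\lambda_h$ be the corresponding family, still indexed by $h=H(t)$. For fixed $\ell$ and small $\lambda$, $\theta_\lambda\in\mathcal V$. The derivative of $q_h^\lambda$ at $\lambda=0$ is
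$$\{a_1-h(g\dot f+\nu gf)+h^2\nu gf\}e^{-hf}.$$
Hence $d_h=q_h^\lambda-q_h-\lambda\,\kappa_\ell\star q_h$ satisfies
\begin{equation}\label{close}
\sup_{0\le h\le1}\big(\|d_h\|_1+\|\partial_hd_h\|_1\big)\le\lambda\,\delta(\ell)+C_\ell\lambda^2,
\end{equation}
where $\delta(\ell)\to0$ as $\ell\to0$.

\textbf{Two models.} Model I has parameter $\theta_\lambda$ and error density $f_\varepsilon$. Model II has parameter $\theta$ and error density $f_\varepsilon+\lambda\,\kappa_\ell\star f_\varepsilon$.

Since $\log f_\varepsilon$ is Lipschitz, $|\kappa_\ell\star f_\varepsilon|\le C_\ell f_\varepsilon$. For small $\lambda$, the second function is thus a density between $f_\varepsilon/2$ and $2f_\varepsilon$. It is centered, its variance is that of $f_\varepsilon$ plus $2\lambda$, and its Fourier transform is $\varphi(1+\lambda\kappa_\ell^*)$. So it satisfies $(\mathbf A_6)$ and $(\mathbf A_7)$ with the constant $B$.

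In both models, the observation is almost surely the same function of $V=H(T\wedge\tau)$, $U$ and the independent censoring time. In Model I, the density of $(V,U)$ with respect to $(dh+\delta_1)\otimes du$ is $(-\partial_hq^\lambda_h)\star f_\varepsilon$ for $h<1$, and $q_1^\lambda\star f_\varepsilon$ at $h=1$. It is at least $cf_\varepsilon(u)$, because $f_\varepsilon(u-z)/f_\varepsilon(u)$ is bounded above and below for $0\le z\le2$. For the same reason, the densities in the two models differ by at most $Cf_\varepsilon(u)$ times the right side of \eqref{close}. For small $\lambda$, the $\chi^2$ divergence for one observation therefore satisfies
$$\chi^2\le C\{\lambda\delta(\ell)+C_\ell\lambda^2\}^2,$$
where $C$ does not depend on $\ell$.

Take $\lambda=\lambda_0/\sqrt n$, with $\lambda_0$ so large that $\lambda_0\nu\|H-H^2\|_\mu>2M$ and $\lambda_0>M$. Then take $\ell$ so small that $C\lambda_0^2\delta(\ell)^2<\log2$. For large $n$, the two laws of the sample have $\chi^2$ divergence at most $1$, hence total variation distance at most $1/2$. Their baselines, and their error variances, are more than $2M/\sqrt n$ apart. Any estimator therefore errs by at least $M/\sqrt n$ with probability at least $1/4$ in one of the two models. \hfill$\Box$

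\section{Appendix}

\begin{lem}\label{volt}
Let $g$ satisfy $(\mathbf A_3)$, and let $0<b\le2$ and $j\ge0$. Let $K$ be a kernel on $\{0\le x\le z\le b\}$ with $\|K\|_{C^{j+2}}\le A$ and $K(z,z)\ge1/A$.

\textbf{a)} Every finite signed measure $v$ on $[0,b)$ satisfies $|v|_{j+1,b}\le C|T_Kv|_{j,b}$, where $C$ depends only on $A$, $B$ and $j$.

\textbf{b)} If $\phi$ has bounded variation on $[0,b)$, there is a finite signed measure $v$ on $[0,b)$ with $T_Kv=\phi$ almost everywhere. It satisfies $v(\{0\})=\phi(0+)/\{K(0,0)g(0)\}$.
\end{lem}

\textbf{Proof.} Let $F\in\Cc_b^{j+1}$, and put $G(x,y)=K(x+y,x)$. By Fubini's theorem,
\begin{equation}\label{dual}
\int(-F')\,T_Kv=\int\mathcal AF\,dv,\qquad\mathcal AF(x)=-\int_0^{b-x}G(x,y)g(y)F'(x+y)\,dy .
\end{equation}
An integration by parts gives $\mathcal AF(x)=K(x,x)g(0)\{F(x)+\mathcal WF(x)\}$, where
$$\mathcal WF(x)=\int_{(0,b-x]}\frac{F(x+y)}{K(x,x)g(0)}\big\{G(x,y)\,dg(y)+\partial_yG(x,y)\,g(y)\,dy\big\}.$$
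As $F$ vanishes on $[b,\infty)$ together with its derivatives, $\mathcal W$ maps $\Cc_b^{j+1}$ into itself. Differentiation in $x$ never falls on $g$.

Equip $\Cc^{j+1}_b$ with the equivalent norm $\max_{l\le j+1}\sup_xe^{\lambda x}|F^{(l)}(x)|$. By Leibniz' rule, the norm of $\mathcal W$ is at most
$$C\int_{(0,\infty)}e^{-\lambda y}\{|dg|(y)+g(y)\,dy\}\le C\big(\lambda^{-1}+e^{-\lambda/B}\big),$$
where we used $(\mathbf A_3)$. This is below $1/2$ for large $\lambda$. Hence $\mathcal A$ is an isomorphism of $\Cc_b^{j+1}$, and the norm of its inverse is bounded in terms of $A$, $B$ and $j$. Part a) follows by taking $F=\mathcal A^{-1}\psi$ in \eqref{dual}.

The same argument shows that the second expression for $\mathcal A$ defines an isomorphism of $\Cc_b^0$. Let $d\phi$ include the atom $\phi(0+)\delta_0$. By the Riesz representation theorem, the formula $\int\psi\,dv=\int\mathcal A^{-1}\psi\,d\phi$ defines a finite measure $v$ on $[0,b)$. By \eqref{dual},
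$$\int(-F')\,T_Kv=\int F\,d\phi=\int(-F')\,\phi$$
for all $F\in\Cc_b^{j+1}$. So $T_Kv=\phi$ almost everywhere. Finally, $T_Kv(z)\to K(0,0)g(0)v(\{0\})$ as $z\downarrow0$. \hfill$\Box$

\begin{lem}\label{lemw}
Under $(\mathbf A_1)$--$(\mathbf A_6)$,
$$\E\sup_{t\le\tau}|\widehat S(t)-S(t)|^2+\sup_{s,t}\E|\widehat P_t^*(s)-P_t^*(s)|^2\le C/n,$$
where $C$ depends only on $B$. Moreover $\sqrt nR_n(\theta)$ converges in law in $\mathbb K$ to a centered Gaussian element.
\end{lem}

\textbf{Proof.} The number at risk $n_t=n\bar Y(t)$ is binomial, with success probability $y(t)\ge e^{-B}/B$. Hence $\E[\ind_{n_t>0}/n_t]+\Pb(n_t=0)\le C/n$.

Put $A=-\log S$, which is at most $B$, and let $\mathcal M(t)=\sum_iN_i(t)-\int_0^t n_u\,dA(u)$. This is a martingale for the filtration generated by the $N_i$ and $Y_i$, and
$$\widehat A(t)-A(t)=\int_0^t\frac{\ind_{n_u>0}}{n_u}\,d\mathcal M(u)-\int_0^t\ind_{n_u=0}\,dA(u);$$
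see \cite[Section IV.1]{ABGK}. Doob's inequality gives the bound for $\widehat A$, and hence for $\widehat S$.

Given $Y_1(t),\dots,Y_n(t)$, the $U_i$ with $Y_i(t)=1$ are independent, with law $P_t/S(t)$. So $n_t^{-1}\sum_iY_i(t)e^{isU_i}$ estimates $P_t^*(s)/S(t)$ with mean squared error at most $C/n$. Multiplying by $\widehat S(t)$ gives the second bound.

Doob's inequality also gives $\widehat A(t)-A(t)=n^{-1}\int_0^ty^{-1}d\mathcal M+o_P(n^{-1/2})$, uniformly in $t$. The first component of $R_n(\theta)$ is
$$\frac{\widehat S(t)}{\bar Y(t)}\cdot\frac1n\sum_iY_i(t)g(u-U_i)-\frac1n\sum_iq_t(u-U_i).$$
Expand the ratio $\widehat S/\bar Y$ around $S/y$, and use \eqref{cross}. Up to $o_P(n^{-1/2})$, $R_n(\theta)$ is then an average of independent, identically distributed, centered and square integrable elements of $\mathbb K$. The central limit theorem in Hilbert space applies. \hfill$\Box$

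\begin{lem}[Logvinenko--Sereda; see \cite{Ko}]\label{lemls}
Let $\Omega\subset\R$ be a measurable set which meets every interval of length $a$ in measure at least $\gamma>0$. If $v\in\mathbb L_2(\R)$ is supported in an interval of length $b$, then $\int_\R|v^*|^2\le C\int_\Omega|v^*|^2$, where $C$ depends only on $a$, $b$ and $\gamma$.
\end{lem}

\end{document}
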